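# A Second-Order Universal Theorem on Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The average entropic error of a regular noiseless dichotomy machine with $d$ parameters is known to decrease as $d/t$ in the number $t$ of training examples. This paper proves that the universality extends exactly one order further. For a smooth regular machine, $\langle e^*(t)\rangle=d/(t+1)+O(t^{-3}\log t)$, whatever the architecture, teacher, input distribution and prior. The logarithm cannot be removed in general. Under a further condition, automatic for fully connected networks with at least two inputs, the remainder is $\kappa/t^3+o(t^{-3})$, and $\kappa$ takes every real value as the prior varies. The error probability has an expansion of the same form.*

**Keywords**—Learning curve, Entropic error, Generalization error, Higher-order asymptotics, Poisson hyperplane process.

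## 1. INTRODUCTION

A basic question about learning curves is which of their features are shared by all machines. Amari (1993) found that the average entropic error of a regular deterministic dichotomy machine is $d/t+o(1/t)$, where $d$ is the number of parameters. The last step of his argument assumes that a certain remainder converges regularly, and it gives no rate.

Several other approaches address the leading term. Information-theoretic bounds were given by Haussler, Kearns, and Schapire (1994), Haussler and Opper (1997), and Xu and Raginsky (2022). Ikeda and Amari (1996) studied the set of parameters consistent with the examples as a random curved polyhedron. Poisson limits are also familiar from models with discontinuous likelihoods (Ibragimov & Has'minskii, 1981; Chernozhukov & Hong, 2004). For stochastic machines, the universal term $d/2t$ was obtained by Amari and Murata (1993), and its singular counterpart by Watanabe (2009).

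Higher orders have been studied for smooth stochastic models. There universality stops at the first term, since the $t^{-2}$ term of the predictive risk depends on the prior (Hartigan, 1998; Aslan, 2006; Komaki, 2006). In stochastic geometry, Gusakova, Kabluchko, and Thäle (2026) computed the first curvature correction to a mean cell volume for Poisson hyperplanes in spaces of constant curvature. We know of no earlier second-order result for general deterministic machines.

This paper proves that, for smooth regular deterministic machines, the second term is universal too:
$$\langle e^*(t)\rangle=\frac dt-\frac d{t^2}+O\!\left(\frac{\log t}{t^3}\right).$$
No assumption is made on the convergence of remainders. We also show that the error bound is sharp and that the third term is not universal.

## 2. MAIN RESULTS

Signals $x_1,x_2,\dots$ are drawn independently from a positive density $p$ on an open set $\Omega\subset\mathbf R^n$. A machine with parameter $w\in\mathbf R^d$ emits $1$ if $f(x,w)>0$ and $-1$ otherwise, where $f$ is measurable. The true parameter is fixed, and we take it as the origin. We say that $w$ *flips* $x$ if the machines $w$ and $0$ classify $x$ differently.

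Let $q$ be a prior density, and let $Z_t$ be the prior measure of the parameters that flip none of $x_1,\dots,x_t$. The Gibbs algorithm draws one of these parameters according to $q$. Its generalization error and entropic error are
$$e(t)=1-Z_{t+1}/Z_t,\qquad e^*(t)=\log Z_t-\log Z_{t+1}.$$
Brackets $\langle\cdot\rangle$ denote the average over the signals.

### 2.1. Regularity Conditions

Put $f_0=f(\cdot,0)$ and $S=\{f_0=0\}$. Let $\rho:\Omega\to(0,1]$ be a 1-Lipschitz function, not exceeding the distance to $\partial\Omega$, with $\int\rho^{-k}p\,dx<\infty$ for all $k$. It serves to control the tails. For Gaussian signals one may take $\rho=ce^{-m|x|}$. We assume that, for some such $\rho$ and some ball $U$ about $0$:

**(C1)** $f$ is $C^4$ on $\Omega\times U$ and $p$ is $C^2$. The partial derivatives of $f$ of orders 1 to 4, and of $\log p$ of orders 1 and 2, are bounded by $1/\rho(x)$.

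**(C2)** If $|f_0(x)|\le\rho(x)$, then $|\nabla_xf(x,0)|\ge\rho(x)$ and $|\nabla_wf(x,0)|\ge\rho(x)$.

**(C3)** The vectors $\nabla_wf(z,0)$, $z\in S$, span $\mathbf R^d$. Outside each neighborhood of $0$, the probability that $w$ flips a random signal is bounded away from zero on $\{q>0\}$.

**(C4)** $q$ is positive and $C^2$ near $0$.

Thus the decision surface is smooth and no parameter is superfluous. Finite symmetries, such as permutations of hidden units, are handled by folding the prior onto a fundamental domain, which does not change $Z_t$.

With all gradients taken at $(z,0)$, define a unit vector and a measure on $S$ by
$$a(z)=-\frac{\nabla_wf}{|\nabla_wf|},\qquad \nu(dz)=p(z)\frac{|\nabla_wf|}{|\nabla_xf|}\,dS(z).$$
The total mass $|\nu|$ is finite by Lemma 1. Let $\alpha(z,z')=\min_\pm|a(z)\pm a(z')|$. For the third term we use one more condition.

**(C5)** $\iint\alpha^{-\gamma}\,d\nu\,d\nu<\infty$ for some $\gamma\in(0,1)$.

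Section 4.8 shows that (C5) follows from the other conditions for any network with $n\ge2$ whose first layer is fully connected, with modifiable weights and thresholds.

### 2.2. Second-Order Universal Theorem

**THEOREM 1.** *Under (C1)–(C4),*
$$\langle e^*(t)\rangle=\frac d{t+1}+O\!\left(\frac{\log t}{t^3}\right).$$
*If (C5) also holds, there is a constant $\kappa$ such that*
$$\langle e^*(t)\rangle=\frac d{t+1}+\frac\kappa{t^3}+o(t^{-3}).$$

The next theorem shows that universality ends here.

**THEOREM 2.** (a) *Under (C1)–(C5), with $\ell=\nabla\log q(0)$,*
$$\kappa=\kappa_0+\beta\cdot\ell+\ell^{\mathsf T}\Sigma\ell+2\operatorname{tr}\{\Sigma\,\nabla^2\log q(0)\},$$
*where the number $\kappa_0$, the vector $\beta$ and the positive definite matrix $\Sigma$ do not depend on $q$. Hence, for each such machine, every real $\kappa$ arises from some prior.*

(b) *There is a machine satisfying (C1)–(C4) for which $\langle e^*(t)\rangle-d/(t+1)$ is not $o(t^{-3}\log t)$.*

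**THEOREM 3.** *Both statements of Theorem 1 hold for $\langle e(t)\rangle$, with another constant in place of $\kappa$ and with $d$ replaced by the prior-independent constant $c_{\rm G}$ of (3.3).*

## 3. BASIC CONCEPTS AND AN OUTLINE OF THE PROOF

Magnify the parameter space by putting $u=tw$. An example near $S$ then imposes a nearly linear constraint on $u$. We first describe the exactly linear case.

A *configuration* $\omega$ is a set of points $h_i=(z_i,s_i)\in S\times\mathbf R$, with finitely many in each strip of bounded $s$. Put
$$y_i=\operatorname{sign}s_i,\quad \sigma_i=|s_i|,\quad \xi_i=y_ia(z_i),\quad H_i=\{u:\xi_i\cdot u=\sigma_i\},$$
$$K^\eta=\{u:\xi_i\cdot u\le\sigma_i+\eta\text{ for all }i\},\qquad K=K^0.$$
We write $|K|$ for volume, $B(\eta)$ for the ball of radius $\eta$ about $0$, and $\omega+h$ for $\omega$ with a point added. Let $\Pi$ be the Poisson process of intensity $dh=\nu(dz)\,ds$, with expectation $\mathbb E$. The letters $c,C$ denote positive constants that may depend on $f,p,q$.

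By (C3), for each unit vector $v$ the symmetrized distribution of $a(z)$ has a support point $\xi$ with $\xi\cdot v>0$. By compactness there are finitely many sets $C_j\subset S\times\{\pm1\}$ of positive measure such that each unit $v$ satisfies $ya(z)\cdot v\ge c$ throughout one of them. If $\sigma^{(j)}$ is the least $\sigma_i$ with $(z_i,y_i)\in C_j$, then
$$K^\eta\subset B\big((\eta+\max_j\sigma^{(j)})/c\big),\qquad\eta\ge0.\tag{3.1}$$
In particular, the diameter of $K^1(\Pi)$ has an exponential tail.

We use two standard identities. The Mecke formula (Last & Penrose, 2017, Ch. 4) states that, for $W\ge0$,
$$\mathbb E\sum_{\text{distinct }h_1,\dots,h_k\in\Pi}W(h_1,\dots,h_k,\Pi)=\int\mathbb E\,W(h_1,\dots,h_k,\Pi+h_1+\dots+h_k)\,dh_1\cdots dh_k .$$
The second concerns the shift $\theta_u:(z,s)\mapsto(z,s-a(z)\cdot u)$, which preserves the law of $\Pi$:
$$\mathbb E\,\frac1{|K|}\int_KW(\theta_u\Pi)\,du=\mathbb E\,W(\Pi).\tag{3.2}$$
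Indeed, apart from boundaries, $u\in K(\Pi)$ exactly when $-u\in K(\theta_u\Pi)$, and then the two cells are translates. Fubini's theorem gives (3.2).

The constant in Theorem 3 is
$$c_{\rm G}=\mathbb E\,\frac1{|K|}\int_K\int_S|a(z)\cdot u|\,\nu(dz)\,du.\tag{3.3}$$

The proof has three steps. First, for a "flat" machine with linear constraints, a scaling argument gives $d/(t+1)$ to all orders. Second, curvature and the variation of $p$ and $q$ perturb $\log Z_t$ by order $1/t$, but this perturbation is odd under the reflection $s\mapsto-s$ and has mean zero. Third, we bound what remains. The difficulty is in the last step, because the expansion of the volume breaks down on thin cells and where two hyperplanes nearly coincide.

## 4. PROOFS OF THE THEOREMS

Put $L=t^{1/10}$. A quantity is *negligible* if it is $O(t^{-k})$ for every $k$, and $\simeq$ denotes equality up to a negligible term.

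### 4.1. Coordinates Near the Decision Surface

**LEMMA 1.** *There are an integer-valued function $M\ge1$ on $S$, with $\int M^kd\nu<\infty$ for all $k$, and functions $x(z,s)$ and $g(z,w)$, defined for $|s|\le2/M(z)$ and $|w|\le1/M(z)$, with the following properties.*

(a) *The map $x(z,s)$ is injective and carries $\nu(dz)ds$ to $p(x)dx$ on its image.*

(b) *$f(x(z,s),w)$ has the sign of $s-g(z,w)$. The function $g$ is $C^3$ in $w$, with $g(z,0)=0$ and $\nabla g(z,0)=a(z)$, and its second and third derivatives have norm at most $M(z)$.*

(c) *Let $\Gamma_t=\{(z,s):M(z)\le L,\ |s|\le2L\}$. Apart from a set of negligible probability, every signal flipped by some $w\in B(L/t)$ equals $x(z,s/t)$ with $(z,s)\in\Gamma_t$.*

*Proof.* Call a quantity *moderate* if it is bounded by $C\rho(z)^{-C}$. On the ball of radius $c\rho(z)^3$ about $z\in S$, (C1) gives $|f_0|\le\rho$. By (C2), the field $v=\nabla f_0/|\nabla f_0|^2$ and its first three derivatives are moderate there. Its flow $\Phi_\tau(z)$ exists for $|\tau|\le c\rho(z)^4$ and satisfies $f_0(\Phi_\tau z)=\tau$. Hence $(z,\tau)\mapsto\Phi_\tau z$ is injective. In these coordinates $p\,dx=j(z,\tau)\,d\tau\,dS$, where
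$$j(z,0)=\frac{p(z)}{|\nabla f_0(z)|},\qquad \partial_\tau\log j=(\operatorname{div}v+v\cdot\nabla\log p)(\Phi_\tau z).$$
Replace $\tau$ by
$$s(\tau)=\frac1{|\nabla_wf(z,0)|}\int_0^\tau\frac{j(z,\tau')}{j(z,0)}\,d\tau'.$$
This gives (a). On an interval whose reciprocal length is moderate, $s'$, $1/s'$, $s''$ and $s'''$ are moderate.

The function $f(\Phi_\tau z,w)$ equals $\tau$ at $w=0$ and has moderate derivatives up to order three. For $w$ in a ball whose reciprocal radius is moderate, its $\tau$-derivative is at least $1/2$ and it has a unique zero $\tau(w)$. Put $g(z,w)=s(\tau(w))$. Implicit differentiation gives (b) with $M=\lceil C_1\rho^{-C_1}\rceil$, for $C_1$ large. By (a),
$$\int M^kd\nu=\frac12\iint_{|s|\le1/M}M^{k+1}\,ds\,d\nu\le C_k\int\rho^{-C_1(k+1)}p\,dx<\infty .$$

For (c), fix a small $\eta>0$. The event $\rho(x)<t^{-\eta}$ has negligible probability. Any other signal flipped by $w\in B(L/t)$ satisfies $|f_0(x)|\le Ct^\eta L/t$. If $\eta$ is small enough and $t$ is large, the flow from $x$ therefore reaches $S$ at a point $z$ with $\rho(z)\ge\rho(x)/2$. Moreover $M(z)\le L$, and $x=x(z,s')$ with $|s'|\le2/M(z)$. By (b), $|s'|\le|g(z,w)|\le2L/t$. ∎

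### 4.2. The Curved Cell

Consider a configuration with distinct hyperplanes, all $\sigma_i>0$, and bounded $K^1$. Let $I$ be the set of its points for which $\max_{K^1}\xi_i\cdot u\ge\sigma_i-1$, and let $r$ be the inradius of $K$. Define
$$\Lambda=\lceil\operatorname{diam}K^1\rceil+\sum_{i\in I}M(z_i),\qquad\Theta=\Lambda^3/r .$$
By convexity, $K^1$ is cut out by the constraints in $I$ alone. The definitions also give
$$\Lambda(\omega+h)\le\Lambda(\omega)+M(z)\ \text{ for }h=(z,s),\qquad \Lambda(\theta_u\omega)=\Lambda(\omega)\ \text{ for }u\in\operatorname{int}K.\tag{4.1}$$

For real $\varepsilon$ put
$$\delta=|\varepsilon|\Lambda^3,\qquad\zeta=\delta/r,\qquad\mu(\zeta)=\min(\zeta,\zeta^2).$$
Fix a small $c_0\le1/2$. When $\delta\le c_0$, define
$$\varphi_i(u)=y_ig(z_i,\varepsilon u)/\varepsilon,\qquad A_\varepsilon=\{u\in K^1:\varphi_i(u)\le\sigma_i\text{ for }i\in I\},$$
$$V_\varepsilon=\int_{A_\varepsilon}\frac{q(\varepsilon u)}{q(0)}\,du,\qquad F_\varepsilon=\log V_\varepsilon .$$
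At $\varepsilon=0$ we take $\varphi_i=\xi_i\cdot u$, so that $V_0=|K|$. Let $b_i(u)=\frac12y_i\,u^{\mathsf T}\nabla^2g(z_i,0)u$. For $i\in I$ and $u\in K^1\subset B(\Lambda)$, Taylor's theorem gives
$$|\varphi_i-\xi_i\cdot u|\le\delta/2,\qquad|\varepsilon b_i|\le\delta/2,\qquad|\varphi_i-\xi_i\cdot u-\varepsilon b_i|\le\delta^2.\tag{4.2}$$
In particular, $K^{-\delta}\subset A_\varepsilon\subset K^\delta$.

With $K_i=K\cap H_i$ carrying its $(d-1)$-dimensional measure, put
$$F'=\frac1{|K|}\Big(\int_K\ell\cdot u\,du-\sum_{i\in I}\int_{K_i}b_i\Big),\qquad Y_\varepsilon=F_\varepsilon-F_0-\varepsilon F'.$$
The reflection $\omega\mapsto-\omega$, which reverses every $s_i$, sends $K$ to $-K$ and each even function $b_i$ to $-b_i$. Therefore
$$F'(-\omega)=-F'(\omega),\qquad F_0(-\omega)=F_0(\omega),\qquad\Lambda(-\omega)=\Lambda(\omega).\tag{4.3}$$

For $P\subset S\times S$, let $N_P(u,\eta)$ count the ordered pairs $i\ne j$ with $(z_i,z_j)\in P$ and with both $H_i$ and $H_j$ within distance $\eta$ of $u$. Put
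$$T_P(\eta)=\frac1{|K^\eta|}\int_{K^\eta}N_P(u,\eta)\,du,\qquad T_P=T_P(\delta),\qquad T=T_{S\times S}.$$
When $\delta>c_0$, set $Y_\varepsilon=T_P=0$.

**LEMMA 2.** *Let $\delta\le c_0$ and $X=V_\varepsilon/V_0-1$. Then*
$$|F_\varepsilon-F_0|+|\varepsilon F'|\le C\zeta,\tag{4.4}$$
$$|X-\varepsilon F'|\le C(T+\Lambda\delta\zeta)\quad\text{if }\zeta\le1,\tag{4.5}$$
$$|Y_\varepsilon|\le C\{T+\Lambda^2\mu(\zeta)\}.\tag{4.6}$$

*Proof.* Every $H_i$ is at distance at least $r$ from the center of an inscribed ball. Dilation about that center gives
$$|K^\eta|\le(1+\eta/r)^d|K|,\qquad|K^{-\eta}|\ge(1-\eta/r)_+^d|K|,\qquad\sum_i|K_i|\le d|K|/r .$$
Also $|\log\{q(\varepsilon u)/q(0)\}|\le C|\varepsilon|\Lambda\le C\zeta$ on $K^1$. These facts give the bound on $|\varepsilon F'|$ and the upper bound on $F_\varepsilon-F_0$.

For the lower bound let $\lambda=1/(1+\zeta)$. If $v\in K^{-\lambda\delta}$, then $\lambda v\in K$ and
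$$\varphi_i(\lambda v)\le\lambda(\sigma_i-\lambda\delta)+\lambda^2\delta/2\le\sigma_i .$$
Hence $|A_\varepsilon|\ge\lambda^d(1-\lambda\zeta)^d|K|=\lambda^{2d}|K|$, which proves (4.4).

Now let $\zeta\le1$. For $i\in I$, write $u=v+\tau\xi_i$ with $v\in H_i$, and put
$$\pi_i(u)=1_{K_i}(v)\big(1\{\tau\le-\varepsilon b_i(v)\}-1\{\tau\le0\}\big).$$
Then $\int\pi_i=-\varepsilon\int_{K_i}b_i$. We compare $1_{A_\varepsilon}-1_K$ with $\sum\pi_i$. Both vanish outside $K^\delta$. Suppose that $u\in K^\delta$ is within $\delta$ of exactly $k$ hyperplanes. These all belong to $I$.

- If $k=0$, both functions vanish at $u$.
- If $k\ge2$, they differ by at most $1+k\le2k(k-1)$.
- If $k=1$, with hyperplane $H_i$, all other constraints hold at $u$ with margin $\delta$, so $v\in K_i$. By (4.2) and $|\varepsilon(b_i(u)-b_i(v))|\le\delta^2$, we have $|\varphi_i(u)-\sigma_i-\tau-\varepsilon b_i(v)|\le2\delta^2$. The two functions therefore agree unless $|\tau+\varepsilon b_i(v)|\le2\delta^2$.

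Integration gives
$$\Big||A_\varepsilon|-|K|+\varepsilon\sum_i\int_{K_i}b_i\Big|\le2|K^\delta|T+4\delta^2\sum_i|K_i|\le C(T+\delta\zeta)|K|.$$
Next, $q(\varepsilon u)/q(0)=1+\varepsilon\ell\cdot u+O(\delta^2)$ and $|A_\varepsilon\triangle K|\le C\zeta|K|$. Thus $V_\varepsilon$ differs from $|A_\varepsilon|+\varepsilon\int_K\ell\cdot u$ by at most $C(\delta\zeta+\delta^2)|K|$. Since $\delta\le\Lambda\zeta$, (4.5) follows.

For $\zeta\le1$, (4.4) gives $|X-\log(1+X)|\le C\zeta^2$, and so (4.5) implies (4.6). For $\zeta>1$, (4.6) follows directly from (4.4). ∎

**LEMMA 3.** *For almost every $\Pi$, both $F_\varepsilon$ and the centroid of $A_\varepsilon$ are $C^2$ functions of $\varepsilon$ near $0$. Moreover $\varepsilon^{-2}Y_\varepsilon\to F''/2$, where $F''$ is the second derivative of $F_\varepsilon$ at $0$.*

*Proof.* Almost surely, any hyperplanes with a common point have linearly independent normals, because their offsets have a joint density. Near a point of $K$, the functions $\varphi_i$ of the hyperplanes through that point can thus be completed by linear functions to a coordinate system. The other constraints are slack there for small $\varepsilon$.

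We have $\varphi_i=y_i\int_0^1\nabla g(z_i,\lambda\varepsilon u)\cdot u\,d\lambda$ and $\nabla_u\varphi_i=y_i\nabla g(z_i,\varepsilon u)$. So the coordinates and their Jacobian are $C^2$ in $(u,\varepsilon)$. In these coordinates $A_\varepsilon$ is locally a fixed intersection of half-spaces. Since $A_\varepsilon\subset K^\delta$, a finite smooth partition of unity near $K$ and differentiation under the integral prove the first claim.

For a fixed configuration $T=O(\varepsilon^2)$. By (4.6), $F'$ is therefore the first derivative at $0$, and the second claim follows. ∎

### 4.3. Moments of the Remainder

**LEMMA 4.** *For the configuration $\Pi$, every $m\ge0$ and $0<\varepsilon\le1/2$:*

(a) *$\mathbb E\Lambda^m<\infty$, and $\mathbb E[\Lambda^m;\Theta>v]\le C_mv^{-2}$ for $v>0$.*

(b) *$\mathbb E[\Lambda^mT_P]\le C_m\varepsilon^2\iint_P\{M(z)+M(z')\}^{m+8}d\nu\,d\nu$.*

(c) *$\mathbb E[\Lambda\{|Y_\varepsilon|+\mu(\zeta)\}]\le C\varepsilon^2\log(1/\varepsilon)$.*

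(d) *Under (C5), $\Lambda^m\Theta^2$ and $\Lambda F''$ are integrable, and $\mathbb E[\Lambda|\varepsilon^{-2}Y_\varepsilon-F''/2|]\to0$ as $\varepsilon\to0$.*

*Proof.* (a) Points of $I$ have $\sigma_i\le\operatorname{diam}K^1+1$. Each moment of the compound Poisson sum $\sum_{\sigma_i\le k}M(z_i)$ grows polynomially in $k$. The exponential tail from (3.1) and the Cauchy–Schwarz inequality give $\mathbb E\Lambda^m<\infty$. The Mecke formula and (4.1) then give
$$\mathbb E[\Lambda^mN_P(0,\eta)]\le C_m\eta^2\iint_P\{M(z)+M(z')\}^md\nu\,d\nu.\tag{4.7}$$
Number the points so that $\sigma_1<\sigma_2<\cdots$. The cell contains half of $B(\sigma_2)$, so $r\ge\sigma_2/2$. Splitting according to the value $k$ of $\Lambda$,
$$\mathbb E[\Lambda^m;\Theta>v]\le\sum_kk^{-8}\,\mathbb E[\Lambda^{m+8}N_{S\times S}(0,2k^3/v)]\le C_mv^{-2}.$$

(b) Fix $\eta\le c_0$ and increase every $\sigma_i$ by $\eta$. The new configuration has cell $K^\eta$, and its $\Lambda$ is no smaller, since $K^{1+\eta}\supset K^1+B(\eta)$. Its law is that of $\Pi$ conditioned to have no point with $|s|<\eta$, an event of probability $e^{-2|\nu|\eta}$. By (4.1) and (3.2),
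$$\mathbb E[\Lambda^mT_P(\eta)]\le C\,\mathbb E\Big[\frac{\Lambda^m}{|K|}\int_KN_P(u,2\eta)\,du\Big]=C\,\mathbb E[\Lambda^mN_P(0,2\eta)].$$
Apply this and (4.7) to each term of
$$\mathbb E[\Lambda^mT_P]\le\sum_{k:\,\varepsilon k^3\le c_0}k^{-8}\,\mathbb E[\Lambda^{m+8}T_P(\varepsilon k^3)].$$

(c) Integrating the tail bound in (a) gives $\mathbb E[\Lambda^m\mu(\varepsilon\Theta)]\le C_m\varepsilon^2\log(1/\varepsilon)$. Now use (4.6) and (b).

(d) Write $\alpha=\alpha(z_1,z_2)$. The cell contains $B(\sigma_3)\cap\{\xi_1\cdot u\le0,\ \xi_2\cdot u\le0\}$. This set contains the ball of radius $\sigma_3|\xi_1+\xi_2|/4$ centered at distance $\sigma_3/2$ in the direction $-(\xi_1+\xi_2)$. Hence
$$r\ge\tfrac14\sigma_3\max(\sigma_2/\sigma_3,\alpha).$$
The variables $\sigma_3$, $\sigma_2/\sigma_3$ and $\alpha$ are independent. The first has a gamma law of shape 3, and the second has density $2v$ on $(0,1)$. Therefore $\mathbb Er^{-2-\gamma}\le C\,\mathbb E\alpha^{-\gamma}<\infty$, and Hölder's inequality gives $\mathbb E[\Lambda^m\Theta^2]<\infty$.

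Condition (C5) forces $d\ge2$. By Rogers and Shephard (1958), for a convex body in $\mathbf R^d$, the area of its projection on a 2-plane times the volume of any orthogonal $(d-2)$-dimensional section is at most $\binom d2$ times its volume. Every such section of $K^\delta$ thus has volume at most $C|K^\delta|/r^2$.

If $\alpha(z_i,z_j)>\eta$, the points within $\delta$ of both $H_i$ and $H_j$ project onto a parallelogram of area at most $C\delta^2/\eta$ in the plane of the two normals. There are at most $\Lambda^2$ relevant pairs, so $T_{\{\alpha>\eta\}}\le C\Lambda^2\zeta^2/\eta$. By (4.6), for $\eta\le1$,
$$\varepsilon^{-2}\Lambda|Y_\varepsilon|\le C\Lambda^3\Theta^2/\eta+C\varepsilon^{-2}\Lambda T_{\{\alpha\le\eta\}} .$$
The first term is integrable and does not depend on $\varepsilon$. By (b) and (C5), the mean of the second tends to zero with $\eta$, uniformly in $\varepsilon$. So the left side is uniformly integrable, and Lemma 3 completes the proof. ∎

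### 4.4. From the Sample to the Poisson Process

From now on $\varepsilon=1/t$. Let $\psi(v)=v$ or $\psi(v)=1-e^{-v}$, so that $\psi(e^*(t))$ is $e^*(t)$ or $e(t)$. For a functional $W$ write $\Delta W=W(\Pi)-W(\Pi+h)$.

Let $m_t\le4|\nu|L$ be the mass of $\Gamma_t$, and let $N$ be the number of points of $\Pi$ in $\Gamma_t$. Put
$$J_t=1\{\Lambda\le L\}\,\frac{\binom tN(m_t/t)^N(1-m_t/t)^{t-N}}{e^{-m_t}m_t^N/N!}.$$
The fraction is the Poisson$(t-m_t)$ probability of $t-N$ divided by the Poisson$(t)$ probability of $t$. By Stirling's formula it is uniformly bounded for large $t$. The binomial and Poisson laws appearing in $J_t$ are at $L^1$ distance at most $2m_t^2/t$ (Le Cam, 1960). Hence
$$0\le J_t\le C,\qquad\mathbb E|J_t-1|\to0,\qquad J_t(-\Pi)=J_t(\Pi).\tag{4.8}$$

**LEMMA 5.**
$$\langle\log Z_t\rangle\simeq\log q(0)-d\log t+\mathbb E[J_tF_\varepsilon],\qquad
\langle\psi(e^*(t))\rangle\simeq\frac1t\,\mathbb E\Big[J_t\int_{\Gamma_t}\psi(\Delta F_\varepsilon)\,dh\Big].$$

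*Proof.* By Lemma 1, a small $w$ flips a signal with probability at least $\int_{M\le M_0}|g(z,w)|\,d\nu$. For a large fixed $M_0$, (C3) makes this at least $c|w|$. Let $Z$ be $Z_t$ or $Z_{t+1}$, and let $Z^{\rm loc}$ be its part coming from $B(L/t)$. With the second half of (C3), we obtain $\langle Z-Z^{\rm loc}\rangle\le e^{-cL}$.

Lemma 1(c), applied for all large $t$, shows that a signal is flipped by some $w\in B(\eta)$ with probability at most $C\eta$. Hence
$$\Pr(Z^{\rm loc}<c\eta^d)\le Ct\eta\qquad(\eta\le L/t).$$
Thus $\log Z^{\rm loc}$ and $\log Z$ have second moments $O(\log^2t)$, and events of negligible probability may be discarded. Splitting at $Z^{\rm loc}=t^{-k}$, with $k$ arbitrary, also shows that $\langle\log(Z/Z^{\rm loc})\rangle$ is negligible.

Since $\psi$ is Lipschitz, we may replace $Z$ by $Z^{\rm loc}$. By Lemma 1(c), we may then keep only the signals of the form $x(z,s/t)$ with $(z,s)\in\Gamma_t$. The local volume becomes $q(0)t^{-d}$ times
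$$\int_{B(L)}\frac{q(\varepsilon u)}{q(0)}\prod_{h_i\in\Gamma_t}1\{\varphi_i(u)\le\sigma_i\}\,du.\tag{4.9}$$
Each signal falls in $\Gamma_t$ with law $dh/t$. The configuration formed by the first $t$ signals therefore has the fraction in $J_t$ as its density relative to $\Pi\cap\Gamma_t$. The event $\Lambda>L$ has negligible probability by Lemma 4(a).

It remains to identify (4.9) with $V_\varepsilon$ when $\Lambda\le L$. In that case $K^1\subset B(L)$ and $I\subset\Gamma_t$. For every point of $\Gamma_t$ we have $|\varphi_i-\xi_i\cdot u|\le L^3/t\le1$ on $B(L)$. The constraints in $I$ therefore force $u\in K^1$, where all the others hold automatically. The same argument applies to $\Pi+h$ for $h\in\Gamma_t$. For both configurations $\delta\le8L^3/t\le c_0$ when $t$ is large. ∎

### 4.5. The Flat Machine

**LEMMA 6.** *Let $c_\psi=d$ for $\psi(v)=v$, and $c_\psi=c_{\rm G}$ for $\psi(v)=1-e^{-v}$. Then*
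$$\frac1t\,\mathbb E\Big[J_t\int_{\Gamma_t}\psi(\Delta F_0)\,dh\Big]\simeq\frac{c_\psi}{t+1}.$$

*Proof.* Put $s_*=1/(2|\nu|)$. The flat machine has signals $(z,s)$ with law $\nu(dz)ds$ on $S\times[-s_*,s_*]$, output $\operatorname{sign}(s-a(z)\cdot w)$, and the uniform prior on $B(s_*/2)$. Write $Z_t^\flat$ for its volumes. The proof of Lemma 5 applies to it with $F_\varepsilon=F_0$. So the left side above is its learning curve, up to a negligible term.

Take $t+1$ signals and let $\lambda=\max_i|s_i|/s_*$. Then $\Pr(\lambda\le v)=v^{t+1}$. Delete the maximizing signal and divide the other $s_i$ by $\lambda$. This yields a sample of $t$ independent signals with the original law.

By the argument for (3.1), except with exponentially small probability, the cell of this smaller sample lies in $B(s_*/2)$ even when any one signal is omitted. On that event, the cell of the original sample is $\lambda$ times the cell of the smaller one. The same holds for corresponding leave-one-out cells, and omitting the maximizing signal changes nothing. Consequently
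$$\langle\log Z_t^\flat\rangle-\langle\log Z_{t+1}^\flat\rangle\simeq-d\langle\log\lambda\rangle=\frac d{t+1}.\tag{4.10}$$

For either $\psi$, let $c_t$ be $t+1$ times the flat learning curve at $t$. By exchangeability, $c_t$ is the mean of the sum of the $t+1$ leave-one-out losses. These depend only on ratios of volumes, so the same coupling gives $c_t\simeq c_{t-1}$. Hence $c_t\simeq\lim c_t$.

By (4.8), (4.10) and Fatou's lemma, $\mathbb E\int\Delta F_0\,dh\le d$. Dominated convergence now gives $\lim c_t=\mathbb E\int\psi(\Delta F_0)\,dh$. For $\psi=1-e^{-v}$ this is (3.3), because the points $h$ whose hyperplane separates $0$ from $u$ have mass $\int|a\cdot u|\,d\nu$. ∎

### 4.6. Proof of Theorems 1 and 3

Call $h$ *active* if it belongs to $I(\Pi+h)$. Adding an inactive point changes none of $K^1$, $I$, $K$, $F_\varepsilon$ and $F'$. An active point has $|s|\le\Lambda(\Pi)+1$. Together with the Mecke formula and $\#I\le\Lambda$, this gives, for $W\ge0$,
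$$\mathbb E\int_{h\text{ active}}\{W(\Pi)+W(\Pi+h)\}\,dh\le C\,\mathbb E[\Lambda W].\tag{4.11}$$

By Lemmas 5 and 6,
$$\langle\psi(e^*(t))\rangle-\frac{c_\psi}{t+1}\simeq\frac1t\,\mathbb E\Big[J_t\int_{\Gamma_t}\{\psi(\Delta F_\varepsilon)-\psi(\Delta F_0)\}\,dh\Big].\tag{4.12}$$
Write the integrand as
$$\varepsilon\psi'(\Delta F_0)\Delta F'+\psi'(\Delta F_0)\Delta Y_\varepsilon+\varrho_\varepsilon .$$
All three terms vanish for inactive $h$. Since $\psi'$ and $\psi''$ are bounded on $[0,\infty)$, Taylor's theorem and (4.4) give
$$|\varrho_\varepsilon|\le C\{\mu(\zeta(\Pi))+\mu(\zeta(\Pi+h))\}.$$

The first term is integrable, by $|F'|\le C\Theta$, Lemma 4(a) and (4.11). By (4.3), it changes sign when $\Pi$ and $h$ are reflected together. The measure, $J_t$ and $\Gamma_t$ are invariant under this reflection. Its contribution is therefore exactly zero.

By (4.11) and Lemma 4(c), the other two terms contribute $O(t^{-3}\log t)$ to (4.12). This proves the first statement of each theorem.

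Now assume (C5). By Lemma 4(d) and (4.11), $\varepsilon^{-2}\Delta Y_\varepsilon\to\Delta F''/2$ in $L^1$ with respect to $(\Pi,h)$. By Lemma 3 and the Mecke formula, $\varepsilon^{-2}\varrho_\varepsilon\to\psi''(\Delta F_0)(\Delta F')^2/2$ almost everywhere. This convergence is dominated by $C\{\Theta(\Pi)^2+\Theta(\Pi+h)^2\}$ on the active set. Using (4.8), we conclude that $t^3$ times (4.12) tends to the finite limit
$$\frac12\,\mathbb E\int\{\psi'(\Delta F_0)\Delta F''+\psi''(\Delta F_0)(\Delta F')^2\}\,dh .\qquad∎$$

### 4.7. Proof of Theorem 2

Put $R_t=\mathbb E[J_tY_{1/t}]$, which tends to zero by Lemma 4(c). Reflection gives $\mathbb E[J_tF']=0$. By Lemma 5, $\langle\log Z_t\rangle-\langle\log Z_t^\flat\rangle\simeq\text{const}+R_t$. Summing the increments and using (4.10),
$$R_t\simeq\sum_{k\ge t}\Big\{\langle e^*(k)\rangle-\frac d{k+1}\Big\}.\tag{4.13}$$

(a) By Theorem 1 and (4.13), $t^2R_t\to\kappa/2$. By Lemma 4(d), $t^2R_t\to\mathbb EF''/2$. Thus $\kappa=\mathbb EF''$.

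Let $\bar u$ and $D$ be the mean and covariance of the uniform distribution on $K$, and let $\bar u'$ be the derivative at $0$ of the centroid of $A_\varepsilon$. The difference $F_\varepsilon-\log|A_\varepsilon|$ is the logarithm of the mean of $q(\varepsilon u)/q(0)$ over $A_\varepsilon$. Its second derivative at $0$ is
$$2\ell\cdot\bar u'+\ell^{\mathsf T}D\ell+\operatorname{tr}\{(D+\bar u\bar u^{\mathsf T})\nabla^2\log q(0)\}.$$
By Lemma 4(d), this is integrable for every admissible prior. The last two terms are $O(\Lambda^2)$, so $\bar u'$ is integrable. Identity (3.2), applied to the entries of $\bar u\bar u^{\mathsf T}$, gives $\mathbb E\bar u\bar u^{\mathsf T}=\mathbb ED$.

The formula follows with $\Sigma=\mathbb ED$, $\beta=2\mathbb E\bar u'$, and $\kappa_0$ the value of $\kappa$ for a locally constant prior. The priors proportional to $\exp(\lambda|w|^2)$ on a small ball, $\lambda\in\mathbf R$, give all real values of $\kappa$.

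(b) Take $n=1$, $d=2$ and
$$f(x,w)=(x-1-w_1-w_2^2)(x-2-w_1+w_2^2)(x-3-w_2).$$
Let $p$ be smooth and positive, constant on $[0,4]$, with Gaussian tails. Let $q$ be uniform on a small disc. Then (C1)–(C4) hold with $\rho=c(1+|x|)^{-2}$. Here $S=\{1,2,3\}$, and the coordinate of Lemma 1 is $s=\pm(x-z)$.

On $\{\zeta\le1\}$ write $Y_\varepsilon=(X-\varepsilon F')-\{X-\log(1+X)\}$. Lemma 4(a,b) shows that $\mathbb ET$, $\mathbb E[\Lambda\delta\zeta]$ and $\mathbb E[\zeta;\zeta>1]$ are all $O(\varepsilon^2)$. By (4.4) and (4.5),
$$R_t=-\mathbb E[J_t\{X-\log(1+X)\};\zeta\le1]+O(\varepsilon^2).\tag{4.14}$$
The integrand is nonnegative. Consider the event that $\Pi$ has exactly four points with $|s|\le10$, and that, suitably numbered, they impose the constraints
$$u_1+\varepsilon u_2^2\le\sigma_1,\qquad u_1-\varepsilon u_2^2\ge-\sigma_2,\qquad-\sigma_4\le u_2\le\sigma_3,$$
with $\sigma_1,\sigma_2\le1$ and $\sigma_3,\sigma_4\in[1,2]$. On this event $\Lambda$ is bounded and $r=(\sigma_1+\sigma_2)/2$.

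If $\sigma_1+\sigma_2\ge C_2\varepsilon$ with $C_2$ large, then $\zeta\le1$ and the width of $A_\varepsilon$ at height $u_2$ is $\sigma_1+\sigma_2-2\varepsilon u_2^2>0$. The mean of $u_2^2$ over $[-\sigma_4,\sigma_3]$ is at least $1/3$. Hence $X<0$ and
$$X-\log(1+X)\ge\frac{X^2}2\ge\frac{2\varepsilon^2}{9(\sigma_1+\sigma_2)^2}.$$
For large $t$, the conditional mean of $J_t$ given these four points does not depend on their positions, and it tends to $1$ by (4.8). Integration over $\sigma_1$ and $\sigma_2$ in (4.14) now gives $R_t\le-ct^{-2}\log t$ for large $t$. By (4.13), the remainder in Theorem 1 cannot be $o(t^{-3}\log t)$. ∎

### 4.8. Condition (C5) for Networks

**PROPOSITION.** *Suppose that $n\ge2$ and that $f$ depends on $x$ only through $Wx+b$, where all entries of $W$ and $b$ are parameters and occur nowhere else. Then (C1)–(C4) imply (C5).*

*Proof.* We have $\nabla_xf=W^{\mathsf T}\nabla_bf$ and $\nabla_Wf=(\nabla_bf)x^{\mathsf T}$. So a fixed linear map sends $a(z)$ to the pair $(k,kz^{\mathsf T})$, where $k=-\nabla_xf/|\nabla_wf|$. By (C1) and (C2), $|k|\ge c\rho(z)^2$, and hence $|z|\le C\rho(z)^{-2}$.

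Let $k'$ correspond to $z'$. For either sign,
$$k(z-z')^{\mathsf T}=(kz^{\mathsf T}\pm k'z'^{\mathsf T})-(k\pm k')z'^{\mathsf T}.$$
It follows that $|z-z'|\le C\alpha(z,z')\rho(z)^{-2}\rho(z')^{-2}$.

By (C1), $p\ge cp(z)$ within distance $\rho(z)/2$ of $z$, so $p(z)$ is moderate. In a ball about $z$ whose reciprocal radius is moderate, $S$ lies in an $(n-1)$-dimensional graph of slope at most one, and $\nu$ has moderate density. Thus $\int|z-z'|^{-1/2}\nu(dz')$ is moderate, and so is $\nu$-integrable in $z$. The Cauchy–Schwarz inequality gives (C5) with $\gamma=1/4$. ∎

## 5. CONCLUDING REMARKS

Any two smooth regular machines with the same number of parameters have entropic learning curves that agree to within $O(t^{-3}\log t)$. The prior first appears at order $t^{-3}$. The last two terms of the formula in Theorem 2(a) combine to $4\operatorname{tr}(\Sigma\nabla^2\sqrt q)/\sqrt q$. An expression of this form is known for stochastic models (Komaki, 2006), where it enters one order earlier.

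The results concern fixed $d$, and they require more smoothness than the condition stated by Amari (1993). They do not cover singular true parameters or decision surfaces with corners, such as those of piecewise linear networks. Reflection does not preserve a corner, so the cancellation used here need not occur, and the second term for such machines remains to be found. Theorem 3 shows that the first two coefficients of the error probability are always $c_{\rm G}$ and $-c_{\rm G}$. It does not assert that $c_{\rm G}$ depends on $d$ alone.

## REFERENCES

Amari, S. (1993). A universal theorem on learning curves. *Neural Networks*, **6**, 161–166.

Amari, S., & Murata, N. (1993). Statistical theory of learning curves under entropic loss criterion. *Neural Computation*, **5**, 140–153.

Aslan, M. (2006). Asymptotically minimax Bayes predictive densities. *Annals of Statistics*, **34**, 2921–2938.

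Chernozhukov, V., & Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, **72**, 1445–1480.

Gusakova, A., Kabluchko, Z., & Thäle, C. (2026). Poisson hyperplanes in constant curvature spaces. arXiv:2611.37145.

Hartigan, J. A. (1998). The maximum likelihood prior. *Annals of Statistics*, **26**, 2083–2103.

Haussler, D., Kearns, M., & Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, **14**, 83–113.

Haussler, D., & Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, **25**, 2451–2492.

Ibragimov, I. A., & Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer.

Ikeda, K., & Amari, S. (1996). Geometry of admissible parameter region in neural learning. *IEICE Transactions on Fundamentals*, **E79-A**(6), 938–943.

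Komaki, F. (2006). Shrinkage priors for Bayesian prediction. *Annals of Statistics*, **34**, 808–819.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge: Cambridge University Press.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, **10**, 1181–1197.

Rogers, C. A., & Shephard, G. C. (1958). Convex bodies associated with a given convex body. *Journal of the London Mathematical Society*, **33**, 270–281.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge: Cambridge University Press.

Xu, A., & Raginsky, M. (2022). Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory*, **68**. arXiv:2012.14868.
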